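# Shor Enough: Linear Convergence of the r-Algorithm Through a Surrogate for the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shor's r-algorithm accelerates steepest descent by rescaling the space along one direction in every step. In 2008, Burke, Lewis and Overton proved that it converges linearly on strictly convex quadratics in two variables. They conjectured linear convergence in every dimension, at a rate independent of the conditioning. This paper proves their conjecture, replacing the condition number by a difference of two means of squared singular values. For dilation parameter $\gamma$ in dimension $n$, the iterates converge at rate $(1-\gamma)^{2/n}$ or faster. This rate extends to smooth convex functions with a nondegenerate minimizer. We also show that the worst normalized error in the function value after $k$ steps, over all quadratics, has exact order $(1-\gamma)^{2k/(n-1)}$.

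## 1. Introduction

The speed of a gradient method depends on the conditioning of the problem. Variable metric methods reduce this dependence by learning a change of coordinates while they run. One of the simplest is the r-algorithm of Shor and Zhurbenko [2, 3], which has a long record of practical success [4].

Fix $\gamma\in(0,1)$, a point $x_0\in\mathbb R^n$ and $B_0=I$. With $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, the algorithm reads

$$
x_{k+1}=x_k-t_kB_kB_k^Tg_k,\qquad v_k=\frac{B_k^Ty_k}{\|B_k^Ty_k\|},\qquad B_{k+1}=B_k(I-\gamma v_kv_k^T),\tag{1.1}
$$

where $t_k$ minimizes $f$ along the search line. If a minimizer is reached, the iterates stay there.

The theory of (1.1) is sparse. Shor proved convergence results under additional hypotheses. He also obtained a linear rate for a different method, which dilates along the gradient and uses the optimal value [3, Ch. 3]. Guo and Lewis study related rescaling schemes [6]. The closest work is that of Burke, Lewis and Overton [5], who proved linear convergence for quadratics in two variables and made the following conjecture.

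**Conjecture.** *On strictly convex quadratics in any dimension, the r-algorithm converges linearly, with an asymptotic rate that does not depend on the conditioning of the quadratic.*

Here linear convergence at rate $\rho<1$ means $\|x_k-x_*\|=O(\rho^k)$. We know of no earlier proof for $n\ge3$.

Our starting point is the regularizer of Nenov, Haider and Balazs [1]. To avoid the discontinuous condition number $\kappa$, they use the quantity $r(S)=\frac12\|S\|_2^2-\frac1{2n}\|S\|_F^2$, written here for square $S$. If the largest singular value is simple, with right singular vector $v$, their gradient step can be rearranged as

$$
S-\lambda\nabla r(S)=\Big(1+\frac\lambda n\Big)\,S\,(I-\gamma vv^T),\qquad \gamma=\frac{\lambda}{1+\lambda/n}.
$$

Up to a scalar, this is the update in (1.1). For a quadratic with Hessian $A$, the r-algorithm applies it to $S=A^{1/2}B_k$, with $v$ replaced by the result of one power iteration. With this inexact direction the condition number can tend to infinity (Appendix A). We therefore work with a difference of means, similar in form to $r$, in place of $\kappa$.

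Section 2 introduces this surrogate. Section 3 states the convergence rates, including the conjecture and a matching worst-case lower bound. Section 4 works through three examples. The longer proofs are collected in Appendix C.

## 2. Matrix Rescaling

Throughout, $n\ge2$ and

$$
\theta=(1-\gamma)^2,\qquad c=\theta^{-1}-1,\qquad \beta=\frac{\log(1+c)}{c}.
$$

Unless stated otherwise, $f$ is convex and continuously differentiable, and $\{f\le f(x_0)\}$ is bounded. We fix a minimizer $x_*$ and write

$$
e_k=x_k-x_*,\qquad s_k=x_{k+1}-x_k,\qquad \delta_k=f(x_k)-f(x_*),
$$

$$
H_k=B_kB_k^T,\qquad G_k=H_k^{-1},\qquad h_k=g_k^TH_kg_k .
$$

For invertible $P$, running (1.1) on $f\circ P^{-1}$ from $(Px_0,PB_0)$ produces $(Px_k,PB_k)$. To be able to change coordinates in this way, we allow any invertible $B_0$ in this section.

The regularizer $r$ compares the maximum of the squared singular values with their arithmetic mean. Since (1.1) changes the determinant by a known factor, we compare the arithmetic mean with the geometric mean:

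$$
q(S):=\frac1n\|S\|_F^2-|\det S|^{2/n}.
$$

Like $r$, this function is continuous and non-negative, and it vanishes exactly on the multiples of orthogonal matrices. We apply it to the inverse $B_k^{-1}$, for which both terms are easy to follow.

**Theorem 2.1.** *In every step with $g_k\neq0$ we have $t_k>0$ and*

$$
g_{k+1}^Ts_k=0,\qquad y_k^Ts_k=t_kh_k,\qquad y_k^TH_ky_k\ge h_k>0,\tag{2.1}
$$

$$
G_{k+1}=G_k+c\,\frac{y_ky_k^T}{y_k^TH_ky_k},\tag{2.2}
$$

$$
\operatorname{tr}G_{k+1}\le\Big(1+c\,\frac{\|y_k\|^2}{\|g_k\|^2}\Big)\operatorname{tr}G_k.\tag{2.3}
$$

*After $k$ such steps,*

$$
\det G_k=\theta^{-k}\det G_0,\qquad \operatorname{tr}G_k\ge n(\det G_0)^{1/n}\theta^{-k/n}.\tag{2.4}
$$

*Proof.* The vector $-H_kg_k$ is a descent direction, so $t_k>0$. Exactness of the line search gives $g_{k+1}^TH_kg_k=0$. This implies the two equalities in (2.1), as well as $y_k^TH_ky_k=h_k+g_{k+1}^TH_kg_{k+1}\ge h_k$.

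From $(I-\gamma v_kv_k^T)^{-2}=I+cv_kv_k^T$ we obtain (2.2) and the determinant formula. Taking traces in (2.2) and using $h_k\ge\|g_k\|^2/\|G_k\|_2\ge\|g_k\|^2/\operatorname{tr}G_k$ gives (2.3). The inequality in (2.4) is $q(B_k^{-1})\ge0$. ∎

Comparing a trace with a determinant is a classical device. It appears in Shor's analysis of space dilation [3] and in the analysis of BFGS by Powell [7] and by Byrd and Nocedal [8]. The quotient of the two means is the measure of Dennis and Wolkowicz [9]. To obtain our rates, we combine this device with exact identities for (1.1).

## 3. Convergence Rates

From now on $B_0=I$. We first consider

$$
f(x)=f(x_*)+\tfrac12(x-x_*)^TA(x-x_*),\tag{3.1}
$$

where $A$ is positive definite with extreme eigenvalues $\mu\le L$, so that $\kappa(A)=L/\mu$.

The main observation is that the dilation does not affect the vector $z_k=G_ke_k$. This vector follows the plain gradient recursion $z_{k+1}=z_k-t_kg_k$, which lets us bound the error in terms of the sum of the step sizes. By (2.4), that sum grows exponentially. The outcome is the conjecture.

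**Theorem 3.1.** *For every quadratic (3.1), every $x_0$ and every $k\ge1$,*

$$
\|x_k-x_*\|\le\frac{c\,\kappa(A)}{\sqrt2\,n\,(\theta^{-k/n}-1)}\,\|x_0-x_*\|.
$$

*In particular, the iterates converge linearly at rate $(1-\gamma)^{2/n}$.*

For function values, the conditioning can be removed from the constant as well. Define the worst-case error

$$
\mathcal E_k=\sup\frac{f(x_k)-f(x_*)}{L\|x_0-x_*\|^2},
$$

where the supremum runs over all quadratics (3.1) on $\mathbb R^n$ and all $x_0\ne x_*$. The next theorem determines $\mathcal E_k$ up to a factor independent of $k$.

**Theorem 3.2.** *There is a constant $a=a(n,\gamma)>0$ such that for all $k\ge1$,*

$$
a\,\theta^{k/(n-1)}\le\mathcal E_k\le\frac{\theta^{-2}-1}{4\,(\theta^{-k/(n-1)}-1)}.
$$

The lower bound is constructed near a singular Hessian. There the condition number blows up, while the iteration and the determinant remain smooth.

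Since no bound on $\kappa(B_k)$ is needed, the method also applies beyond quadratics.

**Theorem 3.3.** *Let $f$ be convex with $L$-Lipschitz gradient, and suppose that $\{f\le f(x_0)\}$ lies in the ball of radius $R$ around $x_*$.*

1. *For all $k\ge1$ we have $\delta_k\le 2nLR^2/(\beta k)$.*
2. *If $f$ is $\mu$-strongly convex, then $\delta_k\le\delta_0\exp\big(-\beta\mu k/(nL)\big)$.*
3. *If $f$ is $C^2$ near $x_*$ and $\nabla^2f(x_*)$ is positive definite, then*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le(1-\gamma)^{2/n}.$$

**Remark 3.4.** The quadratic that attains the lower bound in Theorem 3.2 depends on $k$. We do not claim that the rate in Theorem 3.1 is optimal for a fixed quadratic. For $n=2$ it is not, as Section 4.1 shows.

## 4. Worked Examples

On a quadratic, the state of the algorithm is the pair $M_k=B_k^TAB_k$, $p_k=B_k^Tg_k$, and $2\delta_k=p_k^TM_k^{-1}p_k$. One step is the map

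$$
\mathcal T(M,p)=\big(WMW,\;W(p-tMp)\big),\qquad t=\frac{\|p\|^2}{p^TMp},\quad W=I-\gamma\frac{Mpp^TM}{\|Mp\|^2}.\tag{4.1}
$$

This map is smooth on the set of all symmetric $M$ and vectors $p$ with $p^TMp>0$.

### 4.1 A Fixed Quadratic in the Plane

Let $n=2$ and $\zeta_k=\delta_{k+1}/(\delta_k-\delta_{k+1})$. After a rotation and positive rescalings of $M$ and $p$, the current state is

$$
p=\begin{pmatrix}1\\0\end{pmatrix},\qquad M=\begin{pmatrix}1&b\\b&b^2+\Delta\end{pmatrix},\qquad\text{with}\quad\zeta=\frac{b^2}{\Delta}.
$$

Assume $b\ne0$, since otherwise the step reaches $x_*$. We mark the next state by $+$. Then $p_+$ is a multiple of $u=W(0,1)^T$, and

$$
\|u\|^2=K:=\frac{1+\theta b^2}{1+b^2}>\theta,\qquad u^TM_+u=\theta^2b^2+\Delta K^2,\qquad u^TM_+^{-1}u=\frac1\Delta .
$$

It follows that

$$
\zeta_+=\frac{\theta^2}{K^2}\,\zeta,\qquad \Delta_+=\frac{\theta\Delta K^2}{(\theta^2b^2+\Delta K^2)^2}\le\frac1{\theta\Delta}.
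$$

So $\zeta_k$ is positive and decreasing, and $b^2b_+^2\le\zeta_0^2/\theta$. In one of any two consecutive steps, $\theta/K$ is therefore bounded away from $1$. Hence the algorithm never terminates, and $\delta_{k+1}/\delta_k\to0$.

### 4.2 A Flat Valley

Let $M=\operatorname{Diag}(1,0)$ and $p=(1,\theta^{-1/4})^T$. Then $t=1+\theta^{-1/2}$ and

$$
\mathcal T(M,p)=\big(\theta M,\,(-1,\theta^{-1/4})^T\big).
$$

The iteration zigzags across the valley forever, while the rescaled curvature shrinks by $\theta$ in each step. The lower bound in Theorem 3.2 comes from constructing such a state in every dimension and perturbing it.

The upper bound limits the delay that such valleys can cause. For $\gamma=\frac12$ it gives $\mathcal E_k\le10^{-6}$ after $k=11(n-1)$ steps.

### 4.3 A Nonsmooth Minimum

Let $f(x)=(x^TAx)^{1/2}$ with $A$ positive definite. Theorem 2.1 applies as long as the iterates are non-zero. Change coordinates so that $f$ is the Euclidean norm and $G_0=A^{-1}$. Then $\|g_j\|=1$, and $x_{j+1}\perp s_j$ gives

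$$
\|y_j\|^2=2\Big(1-\frac{f(x_{j+1})}{f(x_j)}\Big)\le2\log\frac{f(x_j)}{f(x_{j+1})}.
$$

By (2.4) we have $\operatorname{tr}G_k/\operatorname{tr}G_0\ge\theta^{-k/n}/\kappa(A)$. Together with (2.3), this yields

$$
f(x_k)\le\kappa(A)^{1/(2c)}\,e^{-\beta k/(2n)}f(x_0).
$$

The rate is again independent of the conditioning.

## 5. Conclusion

The rescaled Hessians of the r-algorithm need not be well conditioned, but a difference of means of squared singular values is enough to control the iteration. This proves the conjecture of Burke, Lewis and Overton for every dimension and every dilation parameter. It also leads to the exact order of the worst-case error on quadratics and to rates for smooth convex functions. We have not determined the best asymptotic rate for a fixed quadratic when $n\ge3$, and our results do not cover general nonsmooth functions.

## References

[1] R. Nenov, D. Haider and P. Balazs, "(Almost) smooth sailing: Towards numerical stability of neural networks through differentiable regularization of the condition number," arXiv:2410.00169, 2024.

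[2] N. Z. Shor and N. G. Zhurbenko, "A minimization method using the operation of extension of the space in the direction of the difference of two successive gradients," *Cybernetics*, vol. 7, pp. 450–459, 1971.

[3] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[4] F. Kappel and A. V. Kuntsevich, "An implementation of Shor's r-algorithm," *Comput. Optim. Appl.*, vol. 15, pp. 193–205, 2000.

[5] J. V. Burke, A. S. Lewis and M. L. Overton, "The speed of Shor's R-algorithm," *IMA J. Numer. Anal.*, vol. 28, pp. 711–720, 2008.

[6] J. Guo and A. S. Lewis, "Rescaling nonsmooth optimization using BFGS and Shor updates," arXiv preprint, 2018.

[7] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in *Nonlinear Programming*, SIAM–AMS Proc., vol. 9, 1976.

[8] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, vol. 26, pp. 727–739, 1989.

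[9] J. E. Dennis and H. Wolkowicz, "Sizing and least-change secant methods," *SIAM J. Numer. Anal.*, vol. 30, pp. 1291–1314, 1993.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[11] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] C. N. Yang and C. P. Yang, "Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction," *J. Math. Phys.*, vol. 10, pp. 1115–1122, 1969.

# Appendix

## A. On the Growth of the Condition Number

**Example A.1.** Let

$$
A=\begin{pmatrix}1&1&0\\1&2&0\\0&0&1\end{pmatrix},\qquad g_0=\begin{pmatrix}1\\0\\0\end{pmatrix}.
$$

The iteration acts only on the first two coordinates, and by Section 4.1 it never terminates. The upper $2\times2$ block of $M_k$ has determinant $\theta^k$, while the last diagonal entry stays equal to $1$. Hence $\kappa(M_k)\ge\theta^{-k/2}$.

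For fixed $k$, the matrix $M_k$ depends continuously on $g_0$ near this example. So even after a null set of starting points is excluded, $\sup_k\kappa(M_k)$ has no bound in terms of $A$ and $\gamma$.

## B. Essentials from Matrix Analysis, Convexity and Dynamics

### B.1 Determinants [10]

For positive definite $G$, Hadamard's inequality states that $\det G\le\prod_iG_{ii}$. For invertible $X$ we have

$$
\det(X+uw^T)=(1+w^TX^{-1}u)\det X.\tag{B.1}
$$

### B.2 Smooth Convex Functions [11, Sec. 2.1]

If $f$ is convex on $\mathbb R^n$ with $L$-Lipschitz gradient, then

$$
f(x)\ge f(x')+\nabla f(x')^T(x-x')+\frac1{2L}\|\nabla f(x)-\nabla f(x')\|^2.\tag{B.2}
$$

If $f$ is $\mu$-strongly convex, then $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x_*))$.

### B.3 Backward Orbits

The next lemma is a form of the unstable manifold theorem. We include the standard Lyapunov–Perron argument, because our map is not assumed to be invertible or hyperbolic.

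**Lemma B.1.** *Let $\mathcal R$ be a $C^2$ map defined near a fixed point $X_*$ in a finite-dimensional real vector space. Let $\varphi$ be a real $C^2$ function with $d\varphi(X_*)\ne0$ and $\varphi\circ\mathcal R=\omega\varphi$ for some $\omega>1$. Then every neighborhood of $X_*$ contains a sequence $(X_j)_{j\le0}$ with $\mathcal R(X_{j-1})=X_j$ and $\varphi(X_0)>0$.*

*Proof.* Take $X_*=0$ and write $\mathcal R(X)=JX+N(X)$, where $J=d\mathcal R(0)$. We have $\varphi(0)=0$, and $\ell=d\varphi(0)$ satisfies $\ell J=\omega\ell$.

Choose $b\in(1,\omega)$ that is not the modulus of an eigenvalue of $J$. Let $V_+$ and $V_-$ be the spectral subspaces for the moduli above and below $b$, with projections $P_\pm$ and restrictions $J_\pm$. For $u\in V_-$ we have $\ell(u)=\omega^{-i}\ell(J^iu)\to0$ as $i\to\infty$. Thus $\ell$ vanishes on $V_-$, and there is $w\in V_+$ with $\ell(w)>0$.

On the space of sequences with finite norm $\sup_{j\le0}b^{-j}\|X_j\|$, consider the equation

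$$
X_j=\varepsilon J_+^{\,j}w-\sum_{i=j}^{-1}J_+^{\,j-1-i}P_+N(X_i)+\sum_{i<j}J_-^{\,j-1-i}P_-N(X_i).
$$

The first term has norm at most $C\varepsilon$. By the choice of $b$, the two sums are bounded linear operators applied to the sequence $(N(X_i))_i$. On the ball of radius $2C\varepsilon$, the map $(X_i)\mapsto(N(X_i))$ has Lipschitz constant $O(\varepsilon)$ and fixes $0$. For small $\varepsilon>0$, the right-hand side is therefore a contraction of this ball.

Its fixed point satisfies $X_{j+1}=JX_j+N(X_j)$ for $j<0$, and $X_0=\varepsilon w+O(\varepsilon^2)$. Hence $\varphi(X_0)=\varepsilon\ell(w)+O(\varepsilon^2)>0$ for small $\varepsilon$. ∎

## C. Proofs

For the upper bounds we may assume $\delta_k>0$, since otherwise there is nothing to prove.

### C.1 Proof of Theorem 3.1

**Lemma C.1.** *For a quadratic (3.1), let $\tau_k=t_0+\dots+t_{k-1}$ and $F_k=e_k^TAe_k=2\delta_k$. Then*

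$$
\operatorname{tr}\big(A^{-1}(G_k-I)\big)\le c\,\tau_k,\qquad 2F_k\tau_k\le\|e_0\|^2,\qquad 2F_k\tau_k^2\le\frac{\|e_0\|^2}{\mu}.\tag{C.1}
$$

*Proof.* Since $y_j=As_j$, the relations (2.1) give

$$
y_j^TA^{-1}y_j=y_j^Ts_j=t_jh_j\le t_j\,y_j^TH_jy_j .
$$

Inserting this into (2.2) and summing proves the first inequality.

Next, $y_j^Te_{j+1}=s_j^Tg_{j+1}=0$, so $G_{j+1}e_{j+1}=G_je_{j+1}$. As $G_js_j=-t_jg_j$, the vectors $z_j=G_je_j$ satisfy

$$
z_{j+1}=z_j-t_jg_j.\tag{C.2}
$$

Put $D_j=e_j^Tz_j\ge0$ and $E_j=z_j^TA^{-1}z_j\ge0$. The first of these is the squared distance in the rescaled space, which Shor uses for dilation along the gradient [3]. We have $s_j^Tz_j=-t_jF_j$ and $g_j^Te_{j+1}=(g_{j+1}-y_j)^Te_{j+1}=F_{j+1}$. Hence (C.2) yields

$$
D_{j+1}=D_j-t_j(F_j+F_{j+1}),\qquad E_{j+1}=E_j-2t_jD_j+t_j^2F_j.\tag{C.3}
$$

The sequence $F_j$ is non-increasing. Summing the first identity from $j$ to $k-1$ gives

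$$
D_j\ge t_j(F_j+F_k)+2F_k\sum_{j<i<k}t_i .
$$

For $j=0$ this proves the second inequality, because $D_0=\|e_0\|^2$. Substituting the same bound into the second identity gives

$$
E_j-E_{j+1}\ge2F_k\Big(t_j^2+2t_j\sum_{j<i<k}t_i\Big).
$$

Summing over $j<k$, we obtain $2F_k\tau_k^2\le E_0\le\|e_0\|^2/\mu$. ∎

By (2.2), the matrix $G_k-I$ is positive semidefinite. So (2.4) and (C.1) imply

$$
n(\theta^{-k/n}-1)\le\operatorname{tr}(G_k-I)\le L\operatorname{tr}\big(A^{-1}(G_k-I)\big)\le cL\tau_k .
$$

Moreover, $\|e_k\|^2\le F_k/\mu\le\|e_0\|^2/(2\mu^2\tau_k^2)$. The theorem follows from these two estimates. ∎

### C.2 Proof of the Upper Bound in Theorem 3.2

Let $\varepsilon=\delta_k/(L\|e_0\|^2)$ and $\tau=\tau_k$. By (C.1),

$$
L\tau\le\frac1{4\varepsilon},\qquad \mu L\tau^2\le\frac1{4\varepsilon}.
$$

Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_i$. The first inequality in (C.1) reads $\sum_i((G_k)_{ii}-1)/a_i\le c\tau$. All terms are non-negative, so $(G_k)_{ii}\le1+ca_i\tau$. Hadamard's inequality now gives

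$$
\theta^{-k}\le(1+cL\tau)^{n-2}\,\big[(1+cL\tau)(1+c\mu\tau)\big]\le\Big(1+\frac{2c+c^2}{4\varepsilon}\Big)^{n-1}.
$$

Since $2c+c^2=\theta^{-2}-1$, solving for $\varepsilon$ proves the bound. ∎

### C.3 Proof of the Lower Bound in Theorem 3.2

Put $m=n-1$ and $\omega=\theta^{-1/m}>1$. We construct a state of rank $m$ that $\mathcal T$ reproduces up to scaling and an orthogonal transformation. Its spectrum is given by a system of Bethe type, which we solve by the variational method of Yang and Yang [12].

**Lemma C.2.** *There are $\lambda_1,\dots,\lambda_m>0$ with $\omega\lambda_i<\lambda_{i+1}$ for $i<m$ and $\omega\lambda_m<1$, such that*

$$
\Big(\frac1{\lambda_i}-\omega\Big)^2\prod_{j\ne i}\frac{\omega\lambda_i-\lambda_j}{\lambda_i-\omega\lambda_j}=\omega^m,\qquad i=1,\dots,m.\tag{C.4}
$$

*Proof.* Write $\lambda_i=e^{\alpha_i}$ and $\eta=\log\omega$. The constraints define the open convex set

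$$
\Omega=\{\alpha\in\mathbb R^m:\ \alpha_{i+1}-\alpha_i>\eta\ \text{ for } i<m,\ \ \alpha_m<-\eta\}.
$$

Define

$$
\phi(u)=2\log(e^{-u}-\omega)-m\eta\quad(u<-\eta),\qquad \psi(u)=\log\frac{\omega e^u-1}{e^u-\omega}\quad(u>\eta),
$$

$$
Y(\alpha)=\sum_i\int_{-\eta}^{\alpha_i}\phi(u)\,du+\sum_{j<i}\int_\eta^{\alpha_i-\alpha_j}\psi(u)\,du .
$$

Taking logarithms shows that (C.4) is equivalent to $\nabla Y(\alpha)=0$.

The singularities of $\phi$ and $\psi$ are logarithmic, so $Y$ is continuous on $\overline\Omega$. We have $\phi(u)=-2u+O(1)$ as $u\to-\infty$, and $\psi(u)\to\eta$ as $u\to\infty$. Therefore $Y(\alpha)=-\|\alpha\|^2+O(1+\|\alpha\|)$, and $Y$ attains its maximum on $\overline\Omega$.

Consider a segment from a boundary point to a point of $\Omega$. Since $\phi(u)\to-\infty$ as $u\uparrow-\eta$ and $\psi(u)\to+\infty$ as $u\downarrow\eta$, each constraint that is active at the boundary point contributes a term whose derivative along the segment tends to $+\infty$ there. All other terms have bounded derivatives. So the maximum lies in $\Omega$ and is a critical point. ∎

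**Lemma C.3.** *There are a positive semidefinite $M_*\in\mathbb R^{n\times n}$ of rank $m$, a vector $p_*$ with $p_*^TM_*p_*>0$, and an orthogonal $Q$ such that*

$$
\mathcal T(M_*,p_*)=(\omega^{-1}Q^TM_*Q,\;Q^Tp_*).
$$

*Proof.* **Step 1: a rank-one update that scales the spectrum.** Let $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_i$ from Lemma C.2. Put $\chi(\xi)=\prod_j(\xi-\lambda_j)$ and $\chi_+(\xi)=\prod_j(\xi-\omega\lambda_j)$. Choose $w\in\mathbb R^m$ with

$$
w_i^2=-\frac{\chi_+(\lambda_i)}{\chi'(\lambda_i)}=(\omega-1)\lambda_i\prod_{j\ne i}\frac{\lambda_i-\omega\lambda_j}{\lambda_i-\lambda_j}.
$$

The right-hand side is positive by the spacing of the $\lambda_i$. Partial fractions give $\chi_+/\chi=1-\sum_iw_i^2/(\xi-\lambda_i)$. By (B.1), the matrix $\Lambda_+=\Lambda+ww^T$ has characteristic polynomial $\chi_+$.

Let $u_i$ be a unit eigenvector of $\Lambda_+$ for $\omega\lambda_i$. Applying (B.1) to $\Lambda=\Lambda_+-ww^T$ gives $\chi/\chi_+=1+\sum_i(u_i^Tw)^2/(\xi-\omega\lambda_i)$. Hence

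$$
(u_i^Tw)^2=\frac{\chi(\omega\lambda_i)}{\chi_+'(\omega\lambda_i)}=\frac{(\omega-1)\lambda_i}{\omega^{m-1}}\prod_{j\ne i}\frac{\omega\lambda_i-\lambda_j}{\lambda_i-\lambda_j}.
$$

With these two formulas, (C.4) becomes

$$
(\omega\lambda_i-1)^2(u_i^Tw)^2=\omega\lambda_i^2w_i^2.\tag{C.5}
$$

Comparing the determinants and the traces of $\Lambda_+$ and $\Lambda$ gives

$$
w^T\Lambda^{-1}w=\omega^m-1=c,\qquad \|w\|^2=(\omega-1)\sum_i\lambda_i<\omega\lambda_m<1,\tag{C.6}
$$

where we used $\lambda_i\le\omega^{i-m}\lambda_m$.

**Step 2: the state.** Set $t=1-\|w\|^2>0$, so that $(\Lambda-tI)w=(\Lambda_+-I)w$. Summing (C.5) over $i$ gives

$$
\|(\Lambda-tI)w\|^2=\omega\|\Lambda w\|^2>\|\Lambda w\|^2 .
$$

Hence $t\|w\|^2>2w^T\Lambda w$, and we may define

$$
M_*=\begin{pmatrix}\Lambda^{-1}&0\\0&0\end{pmatrix},\qquad p_*=\begin{pmatrix}\Lambda^{1/2}w\\ \sqrt{t\|w\|^2-w^T\Lambda w}\end{pmatrix}.
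$$

Then $p_*^TM_*p_*=\|w\|^2$ and $\|p_*\|^2=t\|w\|^2$. So the step size in (4.1) equals $t$.

**Step 3: one iteration.** We have $M_*p_*=(\Lambda^{-1/2}w,0)$. Thus the matrix $W$ in (4.1) is $W_1\oplus1$, and (C.6) gives

$$
W_1^{-2}=I+\Lambda^{-1/2}ww^T\Lambda^{-1/2}=\Lambda^{-1/2}\Lambda_+\Lambda^{-1/2}.
$$

Consequently $U=\Lambda_+^{1/2}\Lambda^{-1/2}W_1$ is orthogonal. The map $\mathcal T$ preserves the last row and column of $M_*$ and the last entry of $p_*$. On the first $m$ coordinates it produces

$$
W_1\Lambda^{-1}W_1=U^T\Lambda_+^{-1}U,\qquad W_1\Lambda^{-1/2}(\Lambda-tI)w=U^T\Lambda_+^{-1/2}(\Lambda_+-I)w .
$$

The new matrix has eigenvectors $U^Tu_i$ with eigenvalues $1/(\omega\lambda_i)$. By (C.5), the component of the new vector along $U^Tu_i$ is $\pm\lambda_i^{1/2}w_i$. Let $Q$ fix the last coordinate and send $\pm U^Tu_i$, with the matching sign, to the $i$-th standard basis vector. This $Q$ has the required property. ∎

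We now prove the lower bound. Let $\mathcal N(M,p)=(\omega QMQ^T,Qp)$. By (4.1), $\mathcal N$ commutes with $\mathcal T$. By Lemma C.3, the smooth map $\mathcal R=\mathcal N\circ\mathcal T$ fixes $X_*=(M_*,p_*)$.

The function $\varphi(M,p)=\det M$ satisfies

$$
\varphi\circ\mathcal R=\omega^n\theta\,\varphi=\omega\varphi .
$$

Its differential at $X_*$ is non-zero, since its derivative with respect to the last diagonal entry is $\det\Lambda^{-1}$.

Choose a bounded neighborhood of $X_*$ in which $p^TMp>0$ and $M$ has at least $m$ positive eigenvalues. Lemma B.1 provides a backward orbit $X_j=(M^{(j)},p^{(j)})$, $j\le0$, in this neighborhood, with

$$
\det M^{(j)}=\omega^j\det M^{(0)}>0 .
$$

In particular, every $M^{(j)}$ is positive definite.

Given $k$, run the algorithm with $A=M^{(-k)}$ and $e_0=A^{-1}p^{(-k)}$. Its initial state is $X_{-k}$. With constants $C$ independent of $k$, we have

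$$
L\le C,\qquad \|e_0\|\le\frac{\|A\|_2^{\,n-1}}{\det A}\,\|p^{(-k)}\|\le C\omega^k .
$$

After $k$ steps the state is $\mathcal T^kX_{-k}=\mathcal N^{-k}X_0$, so

$$
2\delta_k=\omega^k\,(p^{(0)})^T(M^{(0)})^{-1}p^{(0)} .
$$

The quadratic form on the right is positive and independent of $k$. Therefore $\delta_k/(L\|e_0\|^2)\ge a\,\omega^{-k}=a\,\theta^{k/(n-1)}$ for some $a=a(n,\gamma)>0$. ∎

### C.4 Proof of Theorem 3.3

**Parts 1 and 2.** Apply (B.2) with $x=x_j$ and $x'=x_{j+1}$. The linear term vanishes by (2.1), so $\|y_j\|^2\le2L(\delta_j-\delta_{j+1})$. Taking logarithms in (2.3) and (2.4) gives

$$
\frac{\beta k}{n}\le\sum_{j<k}\frac{\|y_j\|^2}{\|g_j\|^2}\le2L\sum_{j<k}\frac{\delta_j-\delta_{j+1}}{\|g_j\|^2}.\tag{C.7}
$$

By convexity, $\|g_j\|\ge\delta_j/R$. The right-hand side of (C.7) is thus at most

$$
2LR^2\sum_{j<k}\Big(\frac1{\delta_{j+1}}-\frac1{\delta_j}\Big)\le\frac{2LR^2}{\delta_k},
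$$

which proves part 1. Under strong convexity, $\|g_j\|^2\ge2\mu\delta_j$. The right-hand side of (C.7) is then at most $(L/\mu)\log(\delta_0/\delta_k)$, which proves part 2.

**Part 3.** We may assume that the algorithm never terminates. The minimizer is unique, so part 1 gives $x_k\to x_*$. Change coordinates so that $\nabla^2f(x_*)=I$. Theorem 2.1 remains valid, with a different $G_0$.

Fix $\varepsilon\in(0,\frac1{10}]$. From some index $k_0$ on, the iterates lie in a ball around $x_*$ on which $\|\nabla^2f-I\|_2\le\varepsilon$. For $k\ge k_0$, Taylor's formula and $g_{k+1}^Ts_k=0$ give

$$
\|g_k-e_k\|\le\varepsilon\|e_k\|,\qquad \|y_k-s_k\|\le\varepsilon\|s_k\|,
$$

$$
(1-\varepsilon)\|e_k\|^2\le2\delta_k\le(1+\varepsilon)\|e_k\|^2,\qquad (1-\varepsilon)\|s_k\|^2\le2(\delta_k-\delta_{k+1}).
$$

In particular, $\|e_{k+1}\|\le2\|e_k\|$. Put $d_k=1-\delta_{k+1}/\delta_k\in(0,1)$, and let $z_k=G_ke_k$ and $D_k=e_k^Tz_k$ as before.

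We first bound the step size. By Cauchy–Schwarz, $(g_k^Te_k)^2\le h_kD_k$. Since $t_k=y_k^Ts_k/h_k$, the estimates above yield

$$
t_k\|e_k\|^2\le\frac{y_k^Ts_k\,\|e_k\|^2}{(g_k^Te_k)^2}\,D_k\le\frac{(1+\varepsilon)^2}{(1-\varepsilon)^3}\,d_kD_k\le2d_kD_k .
$$

Using $d_k\le1$ and $D_k\le\|e_k\|\|z_k\|$, we conclude that

$$
\|z_k-t_ke_k\|\le\|z_k\|,\qquad t_k\|e_k\|\le2d_k\|z_k\|.\tag{C.8}
$$

Next we estimate the error in the recursion (C.2). By (2.2),

$$
z_{k+1}=z_k-t_kg_k+c\,\frac{y_k^Te_{k+1}}{y_k^TH_ky_k}\,y_k.\tag{C.9}
$$

The numerator satisfies

$$
|y_k^Te_{k+1}|=\big|(y_k-s_k)^Te_{k+1}+s_k^T(e_{k+1}-g_{k+1})\big|\le4\varepsilon\|s_k\|\|e_k\|.
$$

By (2.1), the denominator is at least $(1-\varepsilon)\|s_k\|^2/t_k$. So the last term of (C.9) has norm at most $5c\varepsilon t_k\|e_k\|$. With $b=2+10c$, it follows from (C.8) that

$$
\|z_{k+1}\|\le\|z_k\|+(1+5c)\varepsilon t_k\|e_k\|\le(1+b\varepsilon d_k)\|z_k\|.
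$$

Since $d_k\le\log(\delta_k/\delta_{k+1})$, we obtain $\|z_k\|\le C\delta_k^{-b\varepsilon}$. Here and below, $C$ denotes constants independent of $k$. The second inequality in (C.8) now gives

$$
\sum_{j=k_0}^{k-1}t_j\le C\sum_{j=k_0}^{k-1}\frac{\delta_j-\delta_{j+1}}{\delta_j^{3/2+b\varepsilon}}\le C\int_{\delta_k}^\infty\frac{du}{u^{3/2+b\varepsilon}}\le C\delta_k^{-1/2-b\varepsilon}.
$$

Finally, for $j\ge k_0$, the same bound on the denominator in (2.2) shows that

$$
\operatorname{tr}G_{j+1}-\operatorname{tr}G_j\le c\,\frac{(1+\varepsilon)^2}{1-\varepsilon}\,t_j\le2ct_j .
$$

Together with (2.4), this gives

$$
\theta^{-k/n}\le C\delta_k^{-1/2-b\varepsilon}\le C\|e_k\|^{-1-2b\varepsilon}.
$$

Hence $\limsup_k\|e_k\|^{1/k}\le\theta^{1/(n(1+2b\varepsilon))}$. The left-hand side does not depend on the choice of linear coordinates, and letting $\varepsilon\to0$ completes the proof. ∎
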